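\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\newcommand{\be}{\mathbf{e}}
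\DeclareMathOperator{\elic}{elic}
\DeclareMathOperator{\spn}{span}
\setlist[enumerate]{label={\alph*}),leftmargin=*,itemsep=0pt}

\title{Elicitation Complexity of Optimized Orlicz Premia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The elicitation complexity of a risk measure is the smallest dimension of an elicitable and identifiable functional from which it can be computed. We study this number for optimized Orlicz premia (i.e., Haezendonck--Goovaerts risk measures) with a convex, strictly increasing Young function $\Phi$ and a level in $(0,1)$, on losses that have a bounded density and a compact interval as support. Each of these risk measures is identified by two equations. First, we prove that the complexity is nevertheless infinite unless $\Phi(s)=s^p+\kappa(s^p-1)^+$ or $\Phi(s)=s^pQ(s)$ for a polynomial $Q$. No smoothness of $\Phi$ or of the scoring function is assumed. Next, we show that the first family consists exactly of the cases in which the risk measure is jointly elicitable with its optimal threshold. Finally, for the second family, with $Q(0)\neq0$, we show that the complexity equals $2+\deg Q$ under any sufficiently large common bound on supports and densities, and that it is at most $5+\deg Q$ without such a bound.
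\end{abstract}

\section{Introduction}

Forecasts of a risk measure can be ranked by average scores if the risk measure minimizes an expected score (\cite{O85}, \cite{G11}). Among law-invariant coherent risk measures, only expectiles have this property (\cite{Z16}, \cite{DBBZ16}). Others acquire it when an auxiliary quantity is forecast as well. The best-known instance is Average Value-at-Risk, which is elicitable together with Value-at-Risk (\cite{FZ16}). The number of quantities that must be forecast is called the elicitation complexity (\cite{FK21}).

Ayg\"un, Bellini and Laeven \cite{ABL23} characterized Orlicz premia, under several sets of conditions, as the elicitable return risk measures. They also introduced optimized return risk measures, which have the form $\inf_x\{x+\tilde\rho((Y-x)^+)\}$. Applied to an Orlicz premium at a level $\alpha\in(0,1)$, this construction gives the Haezendonck--Goovaerts (HG) risk measure of \cite{GKDT04} and \cite{BRG08}. The minimizing threshold is the Orlicz quantile of \cite{BRG12}. For a linear Young function, one obtains Average Value-at-Risk and Value-at-Risk.

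The two themes of \cite{ABL23} suggest a question that, as far as we know, has not been studied: how much of the elicitability of an Orlicz premium survives its optimization? One would expect the cost to be a single extra forecast. The premium is elicitable, only one threshold is optimized, and the threshold and the risk measure solve two estimating equations (\cite{BRG12}, \cite{PWZ15}). We show that this expectation fails outside one two-parameter family.

We obtain three results. They concern convex, strictly increasing Young functions, and losses with a bounded density whose support is a compact interval. Complexity is always taken among identifiable functionals.

First, the complexity of the HG risk measure is infinite unless
\[
\Phi(s)=s^p+\kappa(s^p-1)^+\qquad\text{or}\qquad\Phi(s)=s^pQ(s),
\]
where $Q$ is a polynomial with $Q(0)\ne0$. For the exponential Young function, for example, no finite number of auxiliary forecasts suffices.

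Second, the Orlicz quantile and the HG risk measure are jointly elicitable precisely in the first family, for which we give explicit scoring functions.

Third, in the second family the complexity is exactly $2+\deg Q$ if supports and densities obey a sufficiently large common bound. Removing the bound costs at most three more dimensions. The answer can therefore depend on an arithmetic condition. For $\Phi(s)=\lambda s^p+(1-\lambda)s^{2p}$ with $0<\lambda<1$, one of the examples in \cite{ABL23}, the complexity is finite if and only if $p$ is an integer. Theorem~\ref{th:main} collects the three results, and Table~\ref{tab:1} lists examples.

The known positive results closest to ours concern spectral risk measures (\cite{FZ16}), Bayes risks (\cite{FK21}) and tail risk measures (\cite{FLWW24}). In these, the auxiliary quantity is itself elicitable. The closest lower bound is due to Jia \cite{J26}, who proved without regularity assumptions that the $n$th central moment has complexity $n$, although two equations identify it. That gap is finite for every $n$. Here it is infinite for a single coherent risk measure, and we determine when this happens within the HG class. Our description of the level sets of an elicitable functional, and the passage to dual coordinates, are those of \cite[Lemmas~5--7]{J26}. The proof in \cite{J26} then uses a constant tangent direction supplied by the mean. No such direction is given in our problem, and we use iterated Lie brackets with measure-valued coefficients instead. The underlying symmetry of second derivatives is, for smooth scores, the second-order form of Osband's principle in \cite{FZ16}.

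Section~\ref{sec:hg} introduces optimized Orlicz premia and elicitation complexity. Section~\ref{sec:char} states the classification and proves the lower bounds. Section~\ref{sec:scores} constructs the scoring functions and gives examples. The Appendix contains the analytic part of the lower bound.

\section{Optimized Orlicz premia}\label{sec:hg}

Let $\B$ be the set of distributions with a bounded density and compact support in $[0,+\infty)$. Let $\B_K$ consist of those supported in $[0,K]$ with density at most $K$. These sets are convex. We denote by $\M\subset\B$ and $\M_K\subset\B_K$ the subsets of distributions whose support is an interval. Under $\E_F$, the loss $Y$ has distribution $F$.

\subsection{Definition and properties}

\begin{definition}
A Young function is a convex, strictly increasing function $\Phi\colon[0,+\infty)\to[0,+\infty)$ with $\Phi(0)=0$ and $\Phi(1)=1$. Fix $\alpha\in(0,1)$ and put $\varphi(s)=\Phi(s^+)/(1-\alpha)$ for $s\in\R$. The HG risk measure is $\rho(F)=\inf_{x\in\R}h_F(x)$, where
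\[
h_F(x)=x+\inf\{k>0\mid\E_F[\varphi((Y-x)/k)]\le1\}.
\]
\end{definition}

Let $s_0\in(0,1)$ solve $\varphi(s_0)=1$. For $\theta=(x,m)$ with $x<m$, we always write $k=m-x$ and
\[
f_\theta(y)=f\big((y-x)/k\big).
\]
On functions of $s$ we use the operators
\[
D=\frac{\diff}{\diff s},\qquad N=sD,\qquad L=(s-1)D=N-D.
\]
They satisfy
\begin{gather}
\partial_xf_\theta=(Lf)_\theta/k,\qquad\partial_mf_\theta=-(Nf)_\theta/k,\label{eq:der}\\
DN=(N+1)D,\qquad NL=LN+N-L.\label{eq:comm}
\end{gather}
Finally, we set
\[
v=\varphi-1,\qquad w=Lv=(s-1)\varphi'.
\]
The next lemma is essentially known (see \cite{BRG12}, \cite{PWZ15}). We prove it in the form that we need.

\begin{lemma}\label{lem:basic}
Let $F\in\B$ have right endpoint $\bar y$. Assume that $F\in\M$ or that $\Phi$ is strictly convex. Then:
\begin{enumerate}
\item $h_F$ has a unique minimizer $x(F)$, called the Orlicz quantile, and $x(F)<\rho(F)<\bar y$. On $(-\infty,\bar y)$, $h_F$ is $C^1$ and $h_F'(x)$ has the sign of $x-x(F)$.
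\item $\theta(F):=(x(F),\rho(F))$ is the only solution of $\E_F[v_\theta]=\E_F[w_\theta]=0$.
\item $\E_F[v_{(x,\rho(F))}]\ge0$ for all $x<\rho(F)$, with equality only at $x(F)$.
\item At $\theta=\theta(F)$, we have $P(Y>x)\ge1-\alpha$ and
$\E_F[(Y-x)^+]\le k\le\rho(F)/(1-s_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\theta\mapsto\E_F[v_\theta]$ is $C^1$, because $F$ has a density and $\varphi$ is convex. For $x\ge\bar y$ it equals $-1$, and $h_F(x)=x$. For $x<\bar y$ it is strictly decreasing in $m$ and vanishes at $m=h_F(x)$. At this point $\E_F[(Nv)_\theta]\ge1$, since $s\varphi'\ge\varphi$. Hence
\[
h_F'(x)=\E_F[w_\theta]\,/\,\E_F[(Nv)_\theta],\qquad\theta=(x,h_F(x)).
\]
At the same point, Jensen's inequality gives $\E_F[(Y-x)^+]\le s_0k$, and so
\begin{equation}\label{eq:jensen}
h_F(x)-\E_F[Y]\ge(1-s_0)k.
\end{equation}
In particular, $h_F(x)\to+\infty$ as $x\to-\infty$. For $x$ slightly below $\bar y$ we have $\E_F[v_{(x,\bar y)}]\le\varphi(1)P(Y>x)-1<0$, so $h_F(x)<\bar y$. Thus the infimum is attained, $\E_F[Y]<\rho(F)<\bar y$, and each minimizer yields a solution of the equations in (b).

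For fixed $m$, consider $\E_F[v_\theta]$ as a function of $\tau=1/k$:
\[
\psi(\tau)=\E_F[\varphi(1+\tau(Y-m))]-1.
\]
It is convex, with $\psi(0)>0$. A solution of the equations in (b) is a zero and a critical point of $\psi$. Then $\psi\ge0$, so $h_F\ge m$ and $m=\rho(F)$.

To finish (a)--(c), we show that for $m=\rho(F)$ the function $\psi$ has only one zero. Otherwise it vanishes on an interval $[\tau_1,\tau_2]$, and $\tau\mapsto\varphi(1+\tau(y-m))$ is affine there for every $y$ in the support. If $\Phi$ is strictly convex, this fails for $y=\bar y$. If the support is an interval, it contains $m$, and we may replace $y$ by $m+\lambda(y-m)$ with $0<\lambda\le1$. So the function is affine on each $[\lambda\tau_1,\lambda\tau_2]$, and hence on $[0,\tau_2]$. This gives $\psi(0)=0$, a contradiction.

By convexity, $\varphi(s)-w(s)\le\varphi(1)1_{\{s>0\}}$ almost everywhere. Taking expectations proves the first claim in (d). The second follows from the Jensen bound and \eqref{eq:jensen}.
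\end{proof}

If in addition $F\in\B_K$, then $P(Y>x(F)+t)\ge1-\alpha-Kt$ for $t\ge0$. So (d) gives
\begin{equation}\label{eq:kbounds}
\frac{(1-\alpha)^2}{2K}\le\rho(F)-x(F)\le\frac{K}{1-s_0}.
\end{equation}

\subsection{Elicitation complexity}

\begin{definition}
Let $\mathcal P$ be a set of distributions and let $T\colon\mathcal P\to\R^d$.
\begin{enumerate}
\item $T$ is elicitable if it has a strictly consistent scoring function, that is, a real-valued $S$ with $\E_F[S(T(F),Y)]<\E_F[S(t,Y)]$ for all $F\in\mathcal P$ and $t\in T(\mathcal P)\setminus\{T(F)\}$.
\item $T$ is identifiable if there is an $\R^d$-valued $V$ such that $\E_F[V(t,Y)]=0\iff t=T(F)$, for all $F\in\mathcal P$ and $t\in T(\mathcal P)$.
\end{enumerate}
All these expectations are required to exist and be finite. We denote by $\elic(\rho,\mathcal P)$ the smallest $d\ge1$ for which $\rho$ is a function of an elicitable and identifiable $T\colon\mathcal P\to\R^d$. It is $+\infty$ if there is no such $d$.
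\end{definition}

This is the complexity with respect to identifiable functionals of \cite{FK21}. Some restriction on $T$ is needed, since one real number can encode a whole distribution. No continuity in $t$ or in $F$ is imposed. Enlarging $\mathcal P$ cannot decrease the complexity. By Lemma~\ref{lem:basic}(b), the pair $\theta(F)$ is identifiable on $\M$ for every Young function.

\section{Characterization of finite complexity}\label{sec:char}

\subsection{Two families of Young functions}

\begin{definition}
A Young function is of \emph{expectile type} if
\[
\Phi(s)=s^p+\kappa(s^p-1)^+,\qquad p\ge1,\quad\kappa\ge0.
\]
It is of \emph{polynomial type of degree $n\ge1$} if $\Phi(s)=s^pQ(s)$, where $p\ge1$ is real and $Q$ is a polynomial of degree $n$ with $Q(0)\ne0$.
\end{definition}

The two families are disjoint. In the first, the Orlicz premium $\inf\{k>0\mid\E[\Phi(X/k)]\le1\}$ is the $p$th root of the expectile of $X^p$ at level $(1+\kappa)/(2+\kappa)$, which explains the name.

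\begin{theorem}\label{th:main}
Let $\Phi$ be a Young function and let $\alpha\in(0,1)$.
\begin{enumerate}
\item If $\Phi$ is of expectile type, then $\elic(\rho,\M)=2$, and $\elic(\rho,\M_K)=2$ for all large $K$.
\item If $\Phi$ is of polynomial type of degree $n$, then $\elic(\rho,\M_K)=n+2$ for all large $K$, and $n+2\le\elic(\rho,\M)\le n+5$.
\item In all other cases, $\elic(\rho,\M_K)\to+\infty$ as $K\to+\infty$, and $\elic(\rho,\M)=+\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:joint}
The pair formed by the Orlicz quantile and the HG risk measure is elicitable on $\M$ if and only if $\Phi$ is of expectile type.
\end{corollary}

The upper bounds, and the `if' part of the corollary, are proved in Section~\ref{sec:scores}. The `only if' part follows from the theorem, because the pair is identifiable. All lower bounds follow from the next proposition.

\begin{proposition}\label{prop:lower}
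For each $d\ge1$ there is $K=K(\Phi,\alpha,d)$ with the following property. If $\elic(\rho,\M_K)\le d$, then $d\ge2$, and $\Phi$ is of expectile type or of polynomial type of degree at most $d-2$.
\end{proposition}

\subsection{Lower bounds}

From now on in this section, $D$, $N$ and $L$ act on generalized functions on $\R$. Let $\cJ_j$ be the span of the constant $1$ and of all products of at most $j$ factors $L$ and $N$ applied to $v$. It is finite-dimensional, and $\cJ_0=\spn\{1,v\}$. The functions $1$, $v$ and $w$ are linearly independent. Indeed, $\varphi$ and $w$ vanish for $s<0$, and $w$ changes sign at $s=1$ whereas $\varphi$ does not.

Proposition~\ref{prop:lower} rests on the following lemma, which is proved in the Appendix. In it, $u$ labels the level sets of an elicitable functional that determines $\rho$. The space $\cE(u)$ consists of $f$ for which $f_\theta$ has mean zero throughout the level set. Part (c) says that such $f$ are closed under a Lie bracket.

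\begin{lemma}\label{lem:bracket}
For each $d\ge1$ there is $K$ such that $\elic(\rho,\M_K)\le d$ implies the following. There are a Euclidean open ball $O$, a continuous function $c\colon O\to\R$, and subspaces $\cE(u)\subset\cJ_{d+1}$ of a common dimension at most $d$, depending continuously on $u\in O$, such that:
\begin{enumerate}
\item $v,w\in\cE(u)$ and $1\notin\cE(u)$. If $\beta Nw-\gamma Nv\in\cE(u)$ with $\beta,\gamma\in\R$, then $\gamma=c(u)\beta$.
\item $\bigcap_{u\in O}\cE(u)=\spn\{v,w\}$.
\item For each finite collection of subspaces of $\cJ_{d+1}$, there are dense sets $O_1,O_2\subset O$ with the following property. For $i=1,2$ and $u\in O_i$, there are linear functionals $a,b$ on $\cE(u)$ such that
\begin{equation}\label{eq:bracket}
\big(a(f)L+b(f)N\big)g-\big(a(g)L+b(g)N\big)f\ \in\ \cE(u)+\cV
\end{equation}
for every $\cV$ in the collection and all $f,g\in\cE(u)\cap\cV$. Moreover, $b(v)\neq0$ if $i=1$, and $(a(v),a(w))\ne(0,0)$ if $i=2$.
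\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $K$, $O$, $c$ and $\cE$ from Lemma~\ref{lem:bracket}. Part (a) gives $d\ge2$. Let $\cG$ be the space of generalized functions that vanish on $(-\infty,0)$, and put
\begin{gather*}
\cV_r=\spn\{N^iv,N^iw\mid0\le i\le r\},\\
\cU_r=\R[L]v+\spn\{L^iNv\mid0\le i\le r\},\\
\bE(u)=(\cE(u)+\R1)\cap\cG,\qquad\cC=\bigcap_{u\in O}\bE(u).
\end{gather*}
Here $\R[L]$ denotes the polynomials in $L$. Every element of $\cE(u)$ is constant on $(-\infty,0)$. Subtracting this constant maps $\cE(u)$ isomorphically onto $\bE(u)$, which is therefore continuous in $u$ as well. Let $\cK$ be the smallest $N$-invariant space containing all $\bE(u)$.

The spaces $\cJ_j$, $\cV_r$, $\cU_r$, $\cC+\R1$ and $\cK+\R1$ have only finitely many distinct intersections with $\cJ_{d+1}$. We apply Lemma~\ref{lem:bracket}(c) to these intersections. Then \eqref{eq:bracket} holds with $\cV$ equal to any of the spaces just listed. When $u$ is fixed, we write $\cE$ for $\cE(u)$.

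\smallskip
\emph{Step 1: the singularity at $s=0$.}
Each $f\in\cJ_j$ is a constant plus $\sum_{i\le j}P_i(s)D^i\varphi$, with polynomials $P_i$. Put $\ell_j(f)=P_j(0)$. This is well defined. Indeed, if such an expression vanishes, then its constant is zero, as one sees on $(-\infty,0)$. If also $P_j(0)\ne0$, then $\varphi$ solves a nonsingular linear differential equation near $0$. It then vanishes on both sides of $0$, which is false. We have $\ell_j(L^jv)=(-1)^j$ and, for $f\in\cJ_j$,
\[
\ell_{j+1}(Lf)=-\ell_j(f),\qquad\ell_{j+1}(Nf)=\ell_{j+1}(f)=0.
\]

Fix $u$ in $O_1$ or $O_2$. Let $j$ be the largest index for which some $g\in\cE\cap\cJ_j$ has $\ell_j(g)\neq0$. It is finite because $\cE\subset\cJ_{d+1}$, and $j\ge1$ because $w\in\cE$. For $f\in\cE\cap\cJ_{j-1}$, relation \eqref{eq:bracket} with $\cV=\cJ_j$ produces an element of $\cE\cap\cJ_{j+1}$ on which $\ell_{j+1}$ equals $-a(f)\ell_j(g)$. By maximality, $a(f)=0$. In particular,
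\[
a(v)=0.
\]
On $O_2$ it follows that $a(w)\ne0$, and hence that $j=1$. Thus
\begin{equation}\label{eq:noorder2}
\ell_j=0\text{ on }\cE(u)\cap\cJ_j\qquad\text{for all }j\ge2\text{ and }u\in O_2.
\end{equation}

Next, \eqref{eq:bracket} with $f=v$, $g=w$ and $\cV=\cV_0$ gives $b(v)Nw-b(w)Nv\in\cE$. Put $z=w-c(u)v$. By Lemma~\ref{lem:bracket}(a), $b(z)=0$. On $O_1$ we may divide by $b(v)$. By density and continuity,
\begin{equation}\label{eq:Nz}
Nz\in\cE(u)\qquad\text{for all }u\in O.
\end{equation}

\smallskip
\emph{Step 2: if $c$ is constant, then $\Phi$ is of expectile type.}
By \eqref{eq:Nz} and Lemma~\ref{lem:bracket}(b), $Nw-cNv=\beta v+\gamma w$ for some constants $\beta,\gamma$. Restricting to $s<0$ gives $\beta=0$. On each of $(0,1)$ and $(1,+\infty)$, the equation reads
\[
sw'=\Big(\frac{cs}{s-1}+\gamma\Big)w.
\]
Hence $\varphi'(s)=C_\mp s^\gamma|s-1|^{c-1}$ on these two intervals. The one-sided limits of $\varphi'$ at $1$ are finite and positive, so $c=1$. Convexity gives $\gamma\ge0$ and $C_+\ge C_-$. Thus $\Phi$ is of expectile type, with $p=\gamma+1$ and $1+\kappa=C_+/C_-$.

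For the rest of the proof, assume that $c$ is not constant.

\smallskip
\emph{Step 3: $\R[N]\varphi$ is finite-dimensional.}
Let $u\in O_1$. We claim that for each $r\ge1$ there is $g_r\in\cE$ with $g_r-N^rz\in\cV_{r-1}$. For $r=1$ this is \eqref{eq:Nz}. Given $g_r$, relation \eqref{eq:bracket} with $f=v$ and $\cV=\cV_r$ gives
\[
b(v)Ng_r-a(g_r)w-b(g_r)Nv\in\cE+\cV_r.
\]
Hence $N^{r+1}z\in\cE+\cV_r$, which proves the claim.

Choose $r\geq1$ such that $\cJ_{d+1}\cap\cV_r=\cJ_{d+1}\cap\cV_{r-1}$. Then $g_r\in\cV_{r-1}$, so
\[
N^rw-c(u)N^rv\in\cV_{r-1}\qquad\text{for all }u\in O_1.
\]
Since $c$ takes at least two values on $O_1$, both $N^rv$ and $N^rw$ lie in $\cV_{r-1}$. This space is therefore $N$-invariant, and $\R[N]\varphi$ is finite-dimensional. In particular, $\varphi$ solves an Euler equation and is smooth on $(0,+\infty)$.

\smallskip
\emph{Step 4: $N\varphi\in\cC$.}
Let $u\in O_2$, so that $a(z)=a(w)\ne0$ and $b(z)=0$. We claim that $L^rNv\in\cE+\cU_{r-1}$ for all $r\ge1$. By \eqref{eq:comm},
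\[
Nz=LNv+(1-c(u))Nv-w,
\]
so the case $r=1$ follows from \eqref{eq:Nz}. Suppose that $g\in\cE$ and $g-L^rNv\in\cU_{r-1}$. Relation \eqref{eq:bracket} with $f=z$ and $\cV=\cU_r$ gives
\[
a(z)Lg-a(g)Lz-b(g)Nz\in\cE+\cU_r.
\]
Since $Lz\in\R[L]v$ and $Nz\in\cE$, the claim follows for $r+1$.

Consequently, every $\cU_r$ is contained in $\cE+\cU_0$, and the elements $L^rNv$ are linearly dependent modulo $\R[L]v$. Let $P$ be a monic polynomial of least degree such that
\[
P(L)Nv=R(L)v
\]
for some polynomial $R$. Restricting to $s<0$ gives $R(0)=0$. Evaluating at $s=1$, where $L$ applied to a smooth function vanishes, gives $P(0)\varphi'(1)=0$. So $P(0)=0$ too, and we can write $P(t)=tP_1(t)$ and $R(t)=tR_1(t)$.

Now $P_1(L)Nv-R_1(L)v$ is annihilated by $L$ and is smooth near $1$. It is therefore a constant, and the constant is nonzero by the minimality of $P$. Hence $1\in\cE+\cU_0$, that is,
\[
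1-\gamma Nv-R_2(L)v\in\cE
\]
for some $\gamma\in\R$ and some polynomial $R_2$. By \eqref{eq:noorder2}, $R_2$ has degree at most one, so $R_2(L)v\in\cE$. Thus $1-\gamma Nv\in\cE$, and $\gamma\ne0$ because $1\notin\cE$. This shows that $N\varphi=Nv\in\bE(u)$ for $u\in O_2$, and hence for all $u\in O$.

\smallskip
\emph{Step 5: the structure of $\cC$.}
We now know that $\cC$ contains $\varphi$, $w$, $N\varphi$ and $D\varphi=N\varphi-w$. Transfer $a$ and $b$ to $\bE(u)$ by the isomorphism above. Since $L$ and $N$ annihilate constants, \eqref{eq:bracket} holds with $\bE(u)$ in place of $\cE(u)$, for $\cV=\cC$ and for $\cV=\cK$.

For $u\in O_1$, take $\cV=\cC$, $f=\varphi$ and $g\in\cC$. We obtain $Ng\in\bE(u)$. By density, $\cC$ is $N$-invariant.

By Step 3 and \eqref{eq:comm}, the space $\sum_{i\le d+1}D^i\R[N]\varphi$ is finite-dimensional and $N$-invariant. It contains all $\bE(u)$, so $\cK$ is finite-dimensional. The subspace
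\[
\cK_0=\{g\in\cK\mid Dg\in\cK\}
\]
is $N$-invariant by \eqref{eq:comm}. It is proper, since a finite-dimensional $D$-invariant space consists of exponential polynomials, and $\varphi$ is not one.

For $u\in O_2$, relation \eqref{eq:bracket} with $\cV=\cK$ and $f=w$ gives
\begin{equation}\label{eq:K0}
a(w)g-a(g)w\in\cK_0\qquad\text{for all }g\in\bE(u).
\end{equation}
So $\bE(u)\subset\cK_0+\R w$ for $u\in O_2$, and hence for all $u\in O$. Since $Nw\in\cC$, the space $\cK_0+\R w$ is $N$-invariant, and it must equal $\cK$. Therefore $w\notin\cK_0$. By \eqref{eq:K0}, $a$ vanishes on $\bE(u)\cap\cK_0$ for $u\in O_2$.

Finally, take $\cV=\cC$, $f=w$ and $g\in\cC\cap\cK_0$ in \eqref{eq:bracket}. As $a(g)=0$ and $a(w)\ne0$, we obtain $Dg\in\bE(u)$ for all $u\in O_2$, and so $Dg\in\cC$. We conclude that
\[
\cC_0=\{g\in\cC\mid Dg\in\cC\}
\]
has codimension at most one in $\cC$.

\smallskip
\emph{Step 6: conclusion.}
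Complexify $\cC$, and let $\cC^\lambda$ be the generalized eigenspace of $N$ for $\lambda\in\mathbb C$. The space $\cC_0$ is $N$-invariant, so it is the sum of its intersections with the $\cC^\lambda$. The operator $D$ is injective on $\cG$, and by \eqref{eq:comm} it maps $\cC_0\cap\cC^\lambda$ into $\cC^{\lambda-1}$. Hence
\[
\sum_{\lambda\in\mathbb C}\big(\dim\cC^\lambda-\dim\cC^{\lambda-1}\big)^+\le1.
\]
It follows that the eigenvalues of $N$ on $\cC$ are simple and form a single progression $\lambda_0,\lambda_0+1,\dots,\lambda_0+l$. They are real, because the spectrum is closed under conjugation.

On $(0,+\infty)$, an eigenvector for $\lambda$ is a multiple of $s^\lambda$. Hence $\Phi(s)=s^pQ(s)$ for a polynomial $Q$ of some degree $n\geq0$ with $Q(0)\ne0$, and $p\ge1$ by convexity. If $n=0$, then $\Phi$ is of expectile type. In any case, $\varphi$ has a nonzero component in $\cC^{p+n}$, and $D\varphi$ has one in $\cC^{p-1}$. So $n+2\le\dim\cC\le d$.
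\end{proof}

\section{Consistent scoring functions for optimized Orlicz premia}\label{sec:scores}

\subsection{Young functions of expectile type}

\begin{theorem}\label{th:two}
Let $\Phi(s)=s^p+\kappa(s^p-1)^+$ with $p\geq1$ and $\kappa\geq0$. A strictly consistent scoring function for $(x(F),\rho(F))$ on $\M$ is given, if $p>1$, by
\[
S(x,m,y)=(m-x)\,\Phi\Big(\frac{(y-x)^+}{m-x}\Big)+(1-\alpha)\big(x+(p-1)m\big)-p\kappa(y-m)^+,
\]
and, if $p=1$, by
\[
S(x,m,y)=\int_m^{+\infty}e^{-z}\big[(y-x)^++\kappa(y-z)^+-(1-\alpha)(z-x)\big]\,\diff z.
\]
\end{theorem}

\begin{proof}
Let $p>1$. From $s\Phi'(s)=p\Phi(s)+p\kappa1_{\{s>1\}}$ we obtain
\[
\partial_m\E_F[S]=-(p-1)(1-\alpha)\E_F[v_\theta].
\]
For fixed $x<\bar y$, the expected score is therefore uniquely minimized at $m=h_F(x)$. The minimum is
\[
p(1-\alpha)h_F(x)-p\kappa\E_F[(Y-h_F(x))^+].
\]
This is a strictly increasing function of $h_F(x)$, so it is uniquely minimized at $x(F)$, where it is less than $p(1-\alpha)\bar y$. For $m>x\ge\bar y$, the expected score exceeds $p(1-\alpha)\bar y$.

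Let $p=1$. For $z>x$, the expression in square brackets equals $(1-\alpha)(z-x)v_{(x,z)}(y)$. Taking $z=\rho(F)$ and using Lemma~\ref{lem:basic}(c), we see that $x(F)$ is a strict local minimizer of the convex function $\E_F[(Y-x)^+]+(1-\alpha)x$. So for every $m$, the expected score is uniquely minimized at $x=x(F)$. For this $x$, the expected bracket is strictly decreasing in $z$ and vanishes at $\rho(F)$. Hence $m=\rho(F)$ is the unique minimizer.
\end{proof}

For $p=1$ and $\kappa=0$, this is one of the scoring functions of \cite{FZ16}. For $p>1$ and $\kappa=0$, $\rho$ is a higher moment risk measure in the sense of \cite{K07}, and the score comes from the familiar formula
\[
p\|X\|_p=\inf_{k>0}\big\{k^{1-p}\E[X^p]+(p-1)k\big\},\qquad X\ge0.
\]

\subsection{Young functions of polynomial type}

In this subsection, $\varphi(s)=\sum_{j=0}^n\varphi_j(s^+)^{p+j}$ with $n\ge1$ and $\varphi_0,\varphi_n\neq0$. The polynomial $Q$ is positive on $[0,+\infty)$. So, for $s>0$, $\varphi(s)$ lies between two positive multiples of $s^p+s^{p+n}$. Also, $\Phi$ is strictly convex, being convex, analytic on $(0,+\infty)$ and not affine. Hence Lemma~\ref{lem:basic} applies on all of $\B$. Put
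\[
\be(t)=\big((t^+)^{p+j}\big)_{j=0}^n,\qquad\mu_F(x)=\E_F[\be(Y-x)].
\]

Let $\cD\subset\R^{n+1}$ be the set of vectors $\int_0^{+\infty}\be(t)g(t)\,\diff t$, where $g\ge0$ is bounded, has compact support in $[0,+\infty)$ and has positive integral. This set is open, because the components of $\be$ are linearly independent on every subset of $(0,+\infty)$ of positive measure. For $\mu\in\cD$, let $k(\mu)$ be the unique positive root of
\begin{equation}\label{eq:kmu}
\sum_{j=0}^n\varphi_j\mu_jk^{-p-j}=1.
\end{equation}
Then $h_F(x)=x+k(\mu_F(x))$ for $x<\bar y$. Since $s\varphi'\ge\varphi$, at the root we have
\[
\Delta:=\sum_{j=0}^n(p+j)\varphi_j\mu_jk^{-p-j}\ge1,
\]
so $k(\mu)$ is smooth. Moreover, $\mu_j/k(\mu)^{p+j}$ is bounded on $\cD$. Hence the open set
\[
\cD_\varepsilon=\{\mu\in\cD\mid\varepsilon<k(\mu)<1/\varepsilon\}
\]
is bounded. On it, the derivatives of $k$ of each order are bounded, and $\partial k/\partial\mu_0=\varphi_0k^{1-p}/\Delta$ is bounded away from zero.

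The level sets of $k(\mu)$ are flat, so $x+k(\mu)$ is not strictly concave in $\mu$. The next lemma replaces it by a function that is, without changing the optimal threshold.

\begin{lemma}\label{lem:concave}
For each $\varepsilon\in(0,1)$ there is a smooth function $C\colon\R\times\cD\to\R$ such that:
\begin{enumerate}
\item for $x$ in a bounded set and $\mu\in\cD_\varepsilon$, $C$ and $\nabla_\mu C$ are bounded and the Hessian of $C$ in $\mu$ is uniformly negative definite;
\item if $F\in\B$ and $\mu_F(x)\in\cD_\varepsilon$, then $\frac{\diff}{\diff x}C(x,\mu_F(x))$ has the sign of $x-x(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat\mu=(\mu_1,\dots,\mu_n)$. Along $\mu=\mu_F(x)$ we have $\diff\mu_j/\diff x=-(p+j)\mu_{j-1}$ for $j\ge1$. Eliminating $\mu_0$ by \eqref{eq:kmu} gives
\[
\diff\hat\mu/\diff x=A(k)\hat\mu+A_0(k),\qquad k=k(\mu),
\]
where the matrix $A$ and the vector $A_0$ are smooth on $(0,+\infty)$ and do not depend on $F$. Choose an invertible matrix function $\Psi$ with $\Psi'=\Psi A$ and a vector function $\Psi_0$ with $\Psi_0'=\Psi A_0$. Define
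\[
I(\mu)=\Psi(k)\hat\mu+\Psi_0(k),\qquad J(\mu)=\Psi(k)\big(A(k)\hat\mu+A_0(k)\big).
\]
Since $\diff k/\diff x=h_F'-1$, we get
\begin{equation}\label{eq:integral}
\frac{\diff}{\diff x}I(\mu_F(x))=(h_F'-1)J+J=h_F'J.
\end{equation}
For positive constants $\lambda$ and $R$ to be chosen, put
\[
\chi(I)=\exp(\lambda|I|^2),\qquad f(\mu)=\chi(I(\mu))-Rk(\mu),\qquad C(x,\mu)=-e^{f(\mu)-Rx}.
\]
By \eqref{eq:integral}, the derivative in (b) is $|C|\,h_F'\,(R-\nabla\chi\cdot J)$. So (b) holds for any $\lambda$ once $R$ is large.

The boundedness in (a) is clear. For the Hessian, let dots denote derivatives at $\mu\in\cD_\varepsilon$ in a direction $\zeta$. Because $\Psi$ is invertible and $\partial k/\partial\mu_0$ is bounded away from zero, $|\zeta|$ is at most a constant times $|\dot k|+|\dot I|$. Each level set of $k$ is a relatively open part of a hyperplane, and $I$ is affine on it. Hence the quadratic forms $\ddot k$ and $\ddot I$ vanish when $\dot k=0$. Split $\zeta$ into a vector with $\dot k=0$ and a multiple of the $\mu_0$-direction. This yields a constant $c_1$ such that, on $\cD_\varepsilon$,
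\[
|\ddot k|,\ |\ddot I|\le c_1|\dot k|\big(|\dot k|+|\dot I|\big).
\]
We have $\ddot C=-|C|(\dot f^2+\ddot f)$ and $R\dot k=\nabla\chi\cdot\dot I-\dot f$. For fixed $\lambda$, it follows that
\[
\dot f^2+\ddot f\ge\dot f^2+\nabla^2\chi(\dot I,\dot I)-c_1\big(|\nabla\chi\cdot\dot I|+|\dot f|\big)|\dot I|-O(R^{-1})\big(\dot f^2+|\dot I|^2\big),
\]
uniformly on $\cD_\varepsilon$. With $t=2\lambda|I\cdot\dot I|$,
\[
\nabla^2\chi(\dot I,\dot I)-c_1|\nabla\chi\cdot\dot I|\,|\dot I|=\chi\big(2\lambda|\dot I|^2+t^2-c_1t|\dot I|\big)\ge\chi\big(2\lambda-c_1^2/4\big)|\dot I|^2.
\]
Also, $c_1|\dot f||\dot I|\le(\dot f^2+c_1^2|\dot I|^2)/2$ and $\chi\ge1$. Taking $\lambda=1+c_1^2$ and then $R$ large, we obtain
\[
\dot f^2+\ddot f\ge\big(\dot f^2+|\dot I|^2\big)/4.
\]
For fixed $R$, the right-hand side is at least a positive constant times $|\zeta|^2$.
\end{proof}

\begin{theorem}\label{th:poly}
Let $\Phi$ be of polynomial type of degree $n$ and let $K\ge1$. The functional
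\[
T(F)=\big(x(F),\mu_F(x(F))\big)\in\R^{n+2}
\]
determines $\rho$ and is identifiable and elicitable on $\B_K$. For $\varepsilon$ small enough and $C$ as in Lemma~\ref{lem:concave}, a strictly consistent scoring function is
\[
S(x,\mu,y)=C(x,\mu)+\nabla_\mu C(x,\mu)\cdot\big(\be(y-x)-\mu\big).
\]
\end{theorem}

\begin{proof}
We have $\rho=x+k(\mu)$. By Lemma~\ref{lem:basic}(b), $T$ is identified by $(w_\theta(y),\be(y-x)-\mu)$ with $\theta=(x,x+k(\mu))$. By \eqref{eq:kbounds}, we can choose $\varepsilon$ such that $\mu_F(x(F))\in\cD_\varepsilon$ for all $F\in\B_K$.

Let $F_0,F_1\in\B_K$. For $\tau\in[0,1]$, put $F_\tau=(1-\tau)F_0+\tau F_1$ and $t_\tau=(x_\tau,\mu_\tau)=T(F_\tau)$. The point $\theta(F_\tau)$ stays in a compact subset of $\{x<m\}$ and is the unique solution of equations that are continuous in $(\tau,\theta)$. Hence $t_\tau$ is continuous in $\tau$.

By uniform continuity, there is $\delta>0$ with the following property. If $|\tau-\tau'|\le\delta$, then all vectors $\mu_{F_\tau}(x)$ with $x$ between $x_\tau$ and $x_{\tau'}$ lie in a ball around $\mu_{\tau'}$ that is contained in $\cD_\varepsilon$. The two parts of Lemma~\ref{lem:concave} then give
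\begin{equation}\label{eq:local}
\E_{F_\tau}[S(t_{\tau'},Y)]\ge C\big(x_{\tau'},\mu_{F_\tau}(x_{\tau'})\big)\ge C(x_\tau,\mu_\tau)=\E_{F_\tau}[S(t_\tau,Y)].
\end{equation}
Equality holds throughout only if $t_{\tau'}=t_\tau$.

We pass from this local inequality to a global one by a chaining argument from mechanism design (\cite{C12}). Take a partition $0=\tau_0<\dots<\tau_l=1$ of mesh at most $\delta$. The function
\[
\tau\mapsto\E_{F_\tau}\big[S(t_{\tau_i},Y)-S(t_{\tau_{i+1}},Y)\big]
\]
is affine. If $t_{\tau_i}\ne t_{\tau_{i+1}}$, then by \eqref{eq:local} it is negative at $\tau_i$ and positive at $\tau_{i+1}$, and hence positive at $1$. Otherwise it is zero. Summing over $i$ gives $\E_{F_1}[S(t_0,Y)]>\E_{F_1}[S(t_1,Y)]$ whenever $t_0\ne t_1$.
\end{proof}

The bound $K$ was used only to select $\varepsilon$. Three further coordinates allow the forecast itself to make this selection.

\begin{proposition}\label{prop:global}
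If $\Phi$ is of polynomial type of degree $n$, then $\elic(\rho,\M)\le n+5$.
\end{proposition}

\begin{proof}
Let $r=p+n$ and, for $q,y\ge0$, let
\[
g(q,y)=\Big(q+\frac{(y-q)^+}{1-\alpha},\ q^r+\frac{(y^r-q^r)^+}{1-\alpha}\Big).
\]
Let $F\in\B$, and let $q(F)$ be its smallest $\alpha$-quantile. Each coordinate of $\E_F[g(q,Y)]$ is minimized exactly at the $\alpha$-quantiles of $F$ (\cite{RU00}). The minimum is $\sigma(F)=(\E[Z],\E[Z^r])$, where $Z$ is distributed as $Y$ given $Y>q(F)$. It belongs to the open set $\mathcal O=\{\sigma\mid\sigma_1>0,\ \sigma_2>\sigma_1^r\}$.

Write $x=x(F)$ and $k=\rho(F)-x$. By Lemma~\ref{lem:basic}(d), $Z>x$ almost surely. The same lemma and the two-sided bound on $\varphi$ give a constant $c_2$, independent of $F$, such that
\begin{gather*}
(1-s_0)k\le\rho(F)\le h_F(0)\le c_2\|Y\|_r\le c_2\sigma_2^{1/r},\\
\sigma_2^{1/r}-\sigma_1\le\|Z-\E[Z]\|_r\le2\|Z-x\|_r\le c_2k.
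\end{gather*}
So if $\sigma(F)$ stays in a compact subset of $\mathcal O$, then $x$, $k$ and $1/k$ are bounded.

Choose smooth functions $\eta_i$ on $\mathcal O$ that have no common zero and whose supports are compact and form a locally finite family. Choose $\varepsilon_i$ such that $\sigma(F)\in\operatorname{supp}\eta_i$ implies
\[
\big(x(F),\mu_F(x(F))\big)\in\Omega_i:=(-1/\varepsilon_i,1/\varepsilon_i)\times\cD_{\varepsilon_i}.
\]
Let $C_i$ be the function of Lemma~\ref{lem:concave} for $\varepsilon_i$. Let $\Omega$ be the set of $(x,\mu,\sigma)\in\R\times\cD\times\mathcal O$ such that $(x,\mu)\in\Omega_i$ whenever $\sigma\in\operatorname{supp}\eta_i$. It is open by local finiteness. On $\Omega$, define
\[
\Gamma(x,\mu,\sigma)=-e^{-\sigma_1}-e^{-\sigma_2}+\sum_i\delta_i\,\eta_i(\sigma)^2C_i(x,\mu).
\]
For suitable positive constants $b_i$, $M_i$ and $M_i'$, the second derivative of $\eta_i^2C_i$ in a direction $(\zeta,\omega)$ of the variables $(\mu,\sigma)$ is at most
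\[
-2b_i\eta_i^2|\zeta|^2+M_i\big(|\eta_i||\zeta||\omega|+|\omega|^2\big)\le-b_i\eta_i^2|\zeta|^2+M_i'|\omega|^2.
\]
The $\sigma$-gradient of $\eta_i^2C_i$ is bounded on $\Omega$, and we enlarge $M_i'$ so that it bounds this gradient too. All these derivatives vanish off $\operatorname{supp}\eta_i$. Index the family by $i\geq1$, and choose $\delta_i>0$ such that $\delta_iM_i'\le2^{-i-1}e^{-\sigma_1-\sigma_2}$ on $\operatorname{supp}\eta_i$. Then, on $\Omega$, the Hessian of $\Gamma$ in $(\mu,\sigma)$ is negative definite, and both coordinates of $\nabla_\sigma\Gamma$ are positive.

Let $T(F)=(x(F),\mu_F(x(F)),\sigma(F),q(F))\in\R^{n+5}$. On $\M$, it is identified by appending $g(q,y)-\sigma$ and $1_{\{y\le q\}}-\alpha$ to the identification function in Theorem~\ref{th:poly}. Put
\[
S=\Gamma+\nabla_\mu\Gamma\cdot\big(\be(y-x)-\mu\big)+\nabla_\sigma\Gamma\cdot\big(g(q,y)-\sigma\big).
\]
Let $F_0,F_1\in\M$, and write $t_\tau=(x_\tau,\mu_\tau,\sigma_\tau,q_\tau)=T(F_\tau)$ as before. The segment lies in some $\B_K$. Hence $(x_\tau,\mu_\tau,\sigma_\tau)$ is continuous in $\tau$, and $\E_{F_\tau}[g(q_{\tau'},Y)]-\sigma_{\tau'}=O(|\tau-\tau'|)$. For $|\tau-\tau'|$ below a fixed $\delta>0$, we therefore have
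\begin{align*}
\E_{F_\tau}[S(t_{\tau'},Y)]&\ge\Gamma\big(x_{\tau'},\mu_{F_\tau}(x_{\tau'}),\E_{F_\tau}[g(q_{\tau'},Y)]\big)\\
&\ge\Gamma\big(x_{\tau'},\mu_{F_\tau}(x_{\tau'}),\sigma_\tau\big)\ge\Gamma(x_\tau,\mu_\tau,\sigma_\tau)=\E_{F_\tau}[S(t_\tau,Y)].
\end{align*}
The three inequalities use concavity, monotonicity in $\sigma$ and Lemma~\ref{lem:concave}(b), respectively. Equality holds throughout only if $t_\tau$ and $t_{\tau'}$ agree in $(x,\mu,\sigma)$.

The chaining argument gives $\E_{F_1}[S(t_0,Y)]\ge\E_{F_1}[S(t_1,Y)]$, with strict inequality unless $t_0$ and $t_1$ agree in $(x,\mu,\sigma)$. If they do, the difference of the two sides is $\nabla_\sigma\Gamma\cdot(\E_{F_1}[g(q_0,Y)]-\sigma(F_1))$. This vanishes only if $q_0$ is an $\alpha$-quantile of $F_1$. As $F_1\in\M$, that means $q_0=q_1$.
\end{proof}

This completes the proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:joint}.

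\subsection{Examples}

\begin{example}[Mean-variance]
Let $\Phi(s)=\lambda s+(1-\lambda)s^2$ with $0<\lambda<1$. The HG risk measure is not jointly elicitable with its Orlicz quantile $x$ on $\M$. On each $\M_K$, however, it is a function of the elicitable triple
\[
\big(x,\ \E[(Y-x)^+],\ \E[((Y-x)^+)^2]\big).
\]
For large $K$, no elicitable and identifiable pair determines it.
\end{example}

\begin{example}[Kinks]
Let $\Phi$ be proportional to $s+\kappa(s-s_1)^+$ with $\kappa,s_1>0$. Then $\elic(\rho,\M)$ equals $2$ if $s_1=1$, and it is infinite for every other position of the kink.
\end{example}

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|c|}
\hline\hline
Young function $\Phi(s)$ & $\lim_{K\to+\infty}\elic(\rho,\M_K)$\\
\hline
$s^p$, $p\ge1$ & $2$\\
$s^p+\kappa(s^p-1)^+$, $p\ge1$, $\kappa>0$ & $2$\\
$\lambda s^p+(1-\lambda)s^{2p}$, $0<\lambda<1$, $p\ge1$ an integer & $p+2$\\
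$\lambda s^p+(1-\lambda)s^{2p}$, $0<\lambda<1$, $p>1$ not an integer & $+\infty$\\
$s\log(e-1+s)$ & $+\infty$\\
$s^p+1_{\{s>1\}}s^p\log s$, $p\ge1$ & $+\infty$\\
$(e^{\beta s}-1)/(e^\beta-1)$, $\beta>0$ & $+\infty$\\
$se^{\beta(s^2-1)}$, $\beta>0$ & $+\infty$\\
$(e^s-s-1)/(e-2)$ & $+\infty$\\
\hline\hline
\end{tabular}
\caption{Elicitation complexity of HG risk measures at any level $\alpha\in(0,1)$. Except in the second row, the functions are taken from Table~1 of \cite{ABL23}. All of the underlying Orlicz premia are elicitable.}
\label{tab:1}
\end{table}

\begin{remark}
The lower bounds carry over to every larger class of distributions, such as that of all bounded losses. The upper bounds are proved only on the classes stated. For polynomial type, we have not determined where $\elic(\rho,\M)$ lies between $n+2$ and $n+5$.
\end{remark}

\section{Appendix}

We use three standard facts.
\begin{enumerate}[label=(\roman*)]
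\item Let $G$ be convex on an open convex set. A subgradient of the restriction of $G$ to an affine slice extends to a subgradient of $G$ (\cite[Theorem~23.9]{R70}).
\item The weak Hessian of a finite convex function is a symmetric, positive semidefinite matrix of Radon measures (\cite[Section~6.3]{EG92}).
\item If $X$ is a continuous map of locally bounded variation and $\Theta$ is smooth, then $\Theta\circ X$ has locally bounded variation. Its weak derivative is $\nabla\Theta(X)$ times the weak derivative of $X$. This is the chain rule of \cite[Theorem~3.96]{AFP00} when there is no jump part.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
\emph{Step 1: a finite-dimensional family of smooth densities.}
Since $\cJ_{d+1}$ is finite-dimensional, there are $M\ge2$ and finitely many functions in $C_c^\infty(-M,M)$ that separate its elements.

There is also a $C^\infty$ probability density $F_0$, positive exactly on $(-M,M)$, under which $v$ and $w$ have mean zero. Indeed, $(v,w)=(-1,0)$ for $s<0$. Near $s=1$, $v$ is positive, while $w$ is negative to the left and positive to the right. So the integrals of $(v,w)$ against three suitable nonnegative bump functions positively span $\R^2$. Add the appropriate multiples of these bumps to any smooth function that is positive on $(-M,M)$ and zero elsewhere, and normalize. By Lemma~\ref{lem:basic}(b) and translation invariance, $\theta(F_0)=(0,1)$.

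Let $\cA$ be the affine space of functions of integral one in the span of $F_0$ and the separating functions. A small open ball $U\subset\cA$ around $F_0$ consists of uniformly bounded densities with support $[-M,M]$. After translation by $M$, they belong to $\M_K$ for some $K$. This is the $K$ of the lemma. We suppress the translation from now on.

For a generalized function $f$, let $\iota_\theta f$ be the affine function $F\mapsto\langle f_\theta,F\rangle$ on $\cA$. It is smooth in $\theta$, with derivatives given by \eqref{eq:der}. For $\theta$ near $(0,1)$, the map $\iota_\theta$ is injective on $\cJ_{d+1}$.

Consider the equations $\E_F[v_\theta]=\partial_x\E_F[v_\theta]=0$. At $F_0$ and $\theta=(0,1)$, their Jacobian determinant in $\theta$ is $-\partial_m\E_F[v_\theta]\cdot\partial_x^2\E_F[v_\theta]$. Here $\partial_m\E_F[v_\theta]<0$, and
\[
\partial_x^2\E_F[v_\theta]=\int(s-1)^2F_0(s)\,\varphi''(\diff s)>0,
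\]
because the nonnegative measure $\varphi''$ charges $[0,1/2]$. After shrinking $U$, the implicit function theorem shows that $\theta(F)$ is smooth on $U$, and we may assume that $\iota_{\theta(F)}$ is injective on $\cJ_{d+1}$ throughout. The differential of $m=\rho(F)$ is a positive multiple of the linear part of $\iota_\theta v$. The differential of $x(F)$ is a linear combination of the linear parts of $\iota_\theta v$ and $\iota_\theta w$, with a nonzero coefficient on the latter.

\smallskip
\emph{Step 2: level sets.}
This step and the first part of Step 4 follow \cite[Lemmas~5--7]{J26}. Let $T$ be an elicitable and identifiable functional of dimension at most $d$ that determines $\rho$, and let $S$ be a strictly consistent scoring function for it. The function
\[
G(F)=-\E_F[S(T(F),Y)]
\]
is finite and convex on $U$, as a maximum of affine functions. By identifiability, the level set $\Lambda(F)=\{F'\in U\mid T(F')=T(F)\}$ is the intersection of $U$ with an affine subspace of codimension at most $d$. By strict consistency, it is the set on which $G$ agrees with its affine minorant $F'\mapsto-\E_{F'}[S(T(F),Y)]$. Hence, if $G$ is affine on a convex set that has $F$ in its relative interior, then that set lies in $\Lambda(F)$.

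Let $W(F)$ be the space of affine functions that vanish on $\Lambda(F)$. Its dimension is at most $d$. The function $\rho$ is constant on $\Lambda(F)$. So is the Orlicz quantile: given two points of $\Lambda(F)$, the nonnegative expectations in Lemma~\ref{lem:basic}(c) must both vanish at the Orlicz quantile of their midpoint. Thus $\theta$ is constant on $\Lambda(F)$, and $\iota_\theta v,\iota_\theta w\in W(F)$.

Suppose that $F_i\to F\in U$ and that the direction spaces of $\Lambda(F_i)$ converge to $X$. By continuity, $G$ is affine on $U\cap(F+X)$, so this set lies in $\Lambda(F)$. It follows that $\dim W$ takes its maximal value $r$ on an open set, and that $W$ is continuous there.

Choose affine coordinates $(u,t)\in\R^r\times\R^{r'}$ on $\cA$ such that the origin lies in this open set and its level set is $U\cap\{u=0\}$. For $u$ in the closure of a small ball $O$, the level set of $(u,0)$ is
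\[
U\cap\{(u+B(u)t,\,t)\mid t\in\R^{r'}\},
\]
where $B$ is a continuous matrix function. The space $W(u,0)$ consists of the functions
\begin{equation}\label{eq:omega}
\omega_\eta(u',t)=\eta\cdot\big(u'-u-B(u)t\big),\qquad\eta\in\R^r.
\end{equation}
Below, $\theta$, $x$, $m$ and $k$ are evaluated at $(u,0)$. They are smooth functions of $u$.

\smallskip
\emph{Step 3: the spaces $\cE(u)$.}
For a subspace $\cV\subset\cJ_{d+1}$, the space
\[
\cE_\cV(u)=\{f\in\cV\mid\iota_\theta f\in W(u,0)\}
\]
has dimension at most $d$. It is the kernel of a matrix that is a smooth function of $(u,B)$, evaluated at $B=B(u)$. Its dimension is therefore locally constant on a dense open set. Near each point of that set, Cramer's rule gives a basis whose elements are smooth $\cV$-valued functions of $(u,B)$.

Replace $O$ by a smaller ball on which $\cE_{\cJ_1},\dots,\cE_{\cJ_{d+1}}$ have constant dimensions. These spaces are nested and nonzero, so $\cE_{\cJ_j}=\cE_{\cJ_{j+1}}$ on $O$ for some $j\in\{1,\dots,d\}$. We define $\cE(u)$ to be this common space.

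It contains $v$ and $w$ but not $1$. Every $f\in\cE(u)$ satisfies $\iota_\theta f(u,0)=0$. Hence (a) holds with
\[
c(u)=\frac{\iota_\theta(Nw)(u,0)}{\iota_\theta(Nv)(u,0)},
\]
whose denominator is at least one.

For (b), let $f\in\cE(u)$ for all $u\in O$. By the continuity of $W$, the level sets through $O\times\{0\}$ cover a neighborhood of any given $F_1\in O\times\{0\}$. In that neighborhood, $\iota_{\theta(F)}f(F)=0$. Put $\theta_1=\theta(F_1)$. By Lemma~\ref{lem:basic}(b), $\iota_{\theta_1}f$ vanishes near $F_1$ on the common zero set of $\iota_{\theta_1}v$ and $\iota_{\theta_1}w$. It is thus a linear combination of these two functions. By injectivity, $f\in\spn\{v,w\}$.

\smallskip
\emph{Step 4: dual coordinates.}
The function $G(\cdot,0)$ is strictly convex on $\bar O$, because each level set meets $\bar O\times\{0\}$ at most once. For $\pi\in\R^r$, let $u(\pi)$ be the maximizer of $\pi\cdot u-G(u,0)$ over $\bar O$. It is unique and continuous in $\pi$. The set $\Pi=\{\pi\mid u(\pi)\in O\}$ is open, and $u(\Pi)=O$ because subgradients exist.

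Each $\pi\in\Pi$ is a subgradient of $G(\cdot,0)$ at $u(\pi)$, and by (i) it extends to a subgradient of $G$. The corresponding affine minorant agrees with $G$ on the whole level set of $(u(\pi),0)$, since that set is relatively open and $G$ is affine on it. Hence, for all $t$ in a fixed neighborhood of zero, $\pi$ is a subgradient of $G(\cdot,t)$ at
\[
u(\pi)+B(u(\pi))\,t.
\]
As a function of $\pi\in\Pi$, this point is a continuous selection of the subdifferential of the convex conjugate of $G(\cdot,t)$. It is therefore the gradient of that conjugate.

By (ii), the continuous maps $\pi\mapsto u(\pi)$ and $\pi\mapsto B(u(\pi))$ have locally bounded variation. Let $\nu$ be the sum of the total variation measures of their derivatives. By (iii), the derivative in $\pi$ of any smooth function of $(u,B)$ has a $\nu$-density, which is given by the usual chain rule. We write $\partial_\eta$ for this density applied to $\eta\in\R^r$. By (ii) again, at $\nu$-almost every point we have $\partial_\eta u=\Sigma\eta$ for a symmetric positive semidefinite matrix $\Sigma$, and
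\begin{equation}\label{eq:sym}
\zeta\cdot\partial_\eta(u+Bt)=\eta\cdot\partial_\zeta(u+Bt)\qquad\text{for all }\eta,\zeta,t.
\end{equation}
This identity extends from small $t$ to all $t$ because both sides are affine in $t$.

\smallskip
\emph{Step 5: brackets.}
For $f\in\cE(u)$, define $\eta(f)\in\R^r$ by $\iota_\theta f=\omega_{\eta(f)}$. The map $f\mapsto\eta(f)$ is linear and injective. With gradients taken in $u$, set
\[
a(f)=\nabla x\cdot\Sigma\eta(f)/k,\qquad b(f)=-\nabla m\cdot\Sigma\eta(f)/k.
\]
Let a finite collection of subspaces $\cV$ be given. Intersecting them with $\cJ_j$, we may assume that $\cV\subset\cJ_j$, so that $\cE(u)\cap\cV=\cE_\cV(u)$. By Step 3, every nonempty open subset of $O$ contains a ball $O'$ on which all these spaces have bases that are smooth functions of $(u,B)$. Put $\Pi'=\{\pi\mid u(\pi)\in O'\}$.

Let $f,g$ be two elements of such a basis, and let $\eta=\eta(f)$ and $\zeta=\eta(g)$. These vectors are the gradients of $\iota_\theta f$ and $\iota_\theta g$ in the first $r$ coordinates, so they too are smooth functions of $(u,B)$. Apply $\partial_\eta$ to the identity $\iota_\theta g=\omega_\zeta$. By \eqref{eq:der} and \eqref{eq:omega}, $\nu$-almost everywhere on $\Pi'$,
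\[
\iota_\theta\big(\partial_\eta g+a(f)Lg+b(f)Ng\big)=\omega_{\partial_\eta\zeta}-\zeta\cdot\partial_\eta(u+Bt).
\]
Subtract the same identity with $f$ and $g$ exchanged. The last terms cancel by \eqref{eq:sym}. Hence $\iota_\theta$ maps
\[
\partial_\eta g-\partial_\zeta f+\big(a(f)L+b(f)N\big)g-\big(a(g)L+b(g)N\big)f
\]
into $W(u,0)$. This element belongs to $\cJ_{j+1}$, and therefore to $\cE_{\cJ_{j+1}}(u)=\cE(u)$. Since $\partial_\eta g$ and $\partial_\zeta f$ lie in $\cV$, we obtain \eqref{eq:bracket} for basis elements. By bilinearity, \eqref{eq:bracket} holds at $\nu$-almost every point of $\Pi'$, for all $\cV$ in the collection and all $f,g\in\cE(u)\cap\cV$.

It remains to find points at which $a$ and $b$ do not degenerate. By Step 1 and the injectivity of $\eta(\cdot)$, the vector $\nabla m$ is a nonzero multiple of $\eta(v)$, and $\nabla x$ is a nonzero linear combination of $\eta(v)$ and $\eta(w)$.

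Suppose that $\nabla m\cdot\Sigma\nabla m=0$ holds $\nu$-almost everywhere on $\Pi'$. Then $\Sigma\nabla m=0$, as $\Sigma$ is positive semidefinite. So $\pi\mapsto m(u(\pi))$ has weak derivative zero and is locally constant on $\Pi'$. Since $u(\Pi')=O'$, the function $m$ takes only countably many values on $O'$. This contradicts $\nabla m\ne0$. Hence $b(v)\ne0$ on a subset of $\Pi'$ of positive $\nu$-measure.

The same argument shows that $\nabla x\cdot\Sigma\nabla x>0$ on a subset of $\Pi'$ of positive $\nu$-measure, and there $(a(v),a(w))\ne(0,0)$. Thus $O'$ contains points of both kinds required in (c), which proves that both kinds are dense in $O$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AFP00} L.~Ambrosio, N.~Fusco and D.~Pallara (2000). \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.

\bibitem{ABL23} M.~Ayg\"un, F.~Bellini and R.~J.~A.~Laeven (2023). Elicitability of return risk measures. arXiv:2302.13070.

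\bibitem{BRG08} F.~Bellini and E.~Rosazza Gianin (2008). On Haezendonck risk measures. \emph{Journal of Banking and Finance} 32, 986--994.

\bibitem{BRG12} F.~Bellini and E.~Rosazza Gianin (2012). Haezendonck--Goovaerts risk measures and Orlicz quantiles. \emph{Insurance: Mathematics and Economics} 51, 107--114.

\bibitem{C12} G.~Carroll (2012). When are local incentive constraints sufficient? \emph{Econometrica} 80, 661--686.

\bibitem{DBBZ16} F.~Delbaen, F.~Bellini, V.~Bignozzi and J.~F.~Ziegel (2016). Risk measures with the CxLS property. \emph{Finance and Stochastics} 20, 433--453.

\bibitem{EG92} L.~C.~Evans and R.~F.~Gariepy (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem{FLWW24} T.~Fissler, F.~Liu, R.~Wang and L.~Wei (2024). Elicitability and identifiability of tail risk measures. arXiv:2404.14136.

\bibitem{FZ16} T.~Fissler and J.~F.~Ziegel (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics} 44, 1680--1707.

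\bibitem{FK21} R.~Frongillo and I.~A.~Kash (2021). Elicitation complexity of statistical properties. \emph{Biometrika} 108, 857--879.

\bibitem{G11} T.~Gneiting (2011). Making and evaluating point forecasts. \emph{Journal of the American Statistical Association} 106, 746--762.

\bibitem{GKDT04} M.~J.~Goovaerts, R.~Kaas, J.~Dhaene and Q.~Tang (2004). Some new classes of consistent risk measures. \emph{Insurance: Mathematics and Economics} 34, 505--516.

\bibitem{J26} J.~Jia (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.

\bibitem{K07} P.~A.~Krokhmal (2007). Higher moment coherent risk measures. \emph{Quantitative Finance} 7, 373--387.

\bibitem{O85} K.~H.~Osband (1985). \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.

\bibitem{PWZ15} L.~Peng, X.~Wang and Y.~Zheng (2015). Empirical likelihood inference for Haezendonck--Goovaerts risk measure. \emph{European Actuarial Journal} 5, 427--445.

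\bibitem{R70} R.~T.~Rockafellar (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem{RU00} R.~T.~Rockafellar and S.~Uryasev (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2, 21--41.

\bibitem{Z16} J.~F.~Ziegel (2016). Coherence and elicitability. \emph{Mathematical Finance} 26, 901--918.

\end{thebibliography}

\end{document}
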